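# When do bootstrap intervals for the synchrosqueezing transform cover the noise-free ridge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Zhou proposed percentile bootstrap intervals for the modulus of the synchrosqueezing transform (SST) of a noisy oscillatory signal. We determine when these intervals cover the height of a ridge of the noise-free SST. We consider the unthresholded transform, very slowly modulated components with known instantaneous frequencies, and locally stationary, possibly non-Gaussian noise that the bootstrap reproduces correctly. The window has slowly growing length $\beta$ and a positive Fourier transform decaying like $\exp(-\kappa|u|^a)$. The resolution satisfies $\beta^{-3}n^{-1/2}\ll\alpha\lesssim\beta^{-2}$, where $n$ is the sample size.

We first find the limit laws of the ridge height, the ridge location and the reconstructed amplitude. The error in the height is a Gaussian term minus a positive loss, which for $a>1$ is a sum of two Rayleigh variables. Both ends of the percentile interval have their nominal error if and only if $\alpha\beta^2(\log n)^{2-3/a}\to\infty$, and the coverage tends to zero if and only if this quantity tends to zero. Hence the coverage vanishes for all $a<3/2$, which includes every compactly supported window in the class. A modified bootstrap is valid throughout.

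## 1. Introduction

The synchrosqueezing transform [5] sharpens the short-time Fourier transform (STFT) by moving each coefficient to a frequency estimated from its phase. Wu and Zhou [15] attach error bars to the result. They reconstruct the signal by SST, add simulated noise, apply SST again, and report pointwise percentiles of the modulus as confidence intervals. Their bootstrap theorem concerns pure noise, and the intervals for a signal are supported by simulation. We ask whether these intervals contain the SST of the noise-free signal. We study the ridges, since that is where the picture is read.

For a signal in noise, the analyses in [4, 14, 15, 16] give upper bounds on errors, which cannot decide coverage. Sourisseau, Wu and Zhou [13] study the distribution of the SST of a complex tone in Gaussian noise at a fixed signal-to-noise ratio. Under the sampling scheme of [15] this ratio diverges, and a different limit appears. Iatsenko, McClintock and Stefanovska [10] compare linear and synchrosqueezed reconstructions numerically, and find that a sharper picture need not give better estimates. Deterministic interference between components is analyzed in [2].

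The first difficulty is that linearization misses a leading term, even as the noise vanishes. Near a ridge, all STFT coefficients are reassigned correctly. Far from it, noise controls the reassignment and the coefficients are sent elsewhere. The change takes place in two layers, one on each side of the ridge. The signal that is sent away in these layers is lost from the ridge. Whether this loss exceeds the ordinary Gaussian fluctuation depends on the far tail of the Fourier transform of the window.

The second difficulty is that the bootstrap applies SST twice. The reconstruction already carries a loss, which is a nonlinear functional of the noise and can be much larger than the noise itself. We must locate this functional in the frequency domain. Shifting time by half a period nearly reverses the sign of the noise in a layer, and so nearly preserves the loss. It follows that the loss has almost no spectral mass in the layers, which makes the second transform tractable.

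Our results are as follows, under Assumptions 2.1–4.1 below.

1. Theorems 5.1 and 5.2 give the limit laws of the ridge height, the reconstructed amplitude and the ridge location.
2. Theorem 5.3 gives the limiting coverage of the percentile interval, including the critical case. For the Gaussian window, both ends are asymptotically correct exactly when $\alpha\beta^2\sqrt{\log n}\to\infty$. For the choice $\alpha=10/\sqrt n$ suggested in [15], the coverage tends to zero for every window in our class.
3. Theorem 5.5 shows that resampling around a linear ridge estimate recovers the sampling law of the ridge height and gives valid intervals.

To our knowledge these limit laws and coverage results are new. The failure of the bootstrap at points of nondifferentiability is a known general phenomenon [7, 8]. The ridge estimate goes back to [6], and the use of a smoother pilot in a bootstrap to [9].

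*Notation.* We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\Phi$ for the standard normal distribution function. A standard complex Gaussian variable is circular with $\mathbb E|\zeta|^2=1$. The positive constants $C,c$ may change from line to line. A quantity is $O(x^{-\infty})$ if it is $O(x^{-m})$ for every $m$.

## 2. Mathematical model

As in [15], we observe
$$Y_i=f(t_i)+\epsilon_i,\qquad t_i=i/\sqrt n,\qquad i=1,\dots,n .$$
Fix a time $t_0=i_0/\sqrt n$, where $i_0/n$ converges to a point of $(0,1)$.

### 2.1. Adaptive harmonic model

**Assumption 2.1.** The signal, which may depend on $n$, is $f(t)=\sum_{j=1}^KA_j(t)\cos(2\pi\phi_j(t))$ with $K$ fixed. For fixed positive constants and all $t$,
$$\Xi_a\le A_j\le\Xi_A,\qquad \Xi_s<\phi_j'<\Xi,\qquad \phi_j'-\phi_{j-1}'>\Xi_s .$$
Moreover $|A_j'|\le\varepsilon A_j$ and $|\phi_j''|\le\varepsilon\phi_j'$, where $\varepsilon\le n^{-1/4-c_0}$ for some $c_0>0$.

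The bound on $\varepsilon$ is an undersmoothing condition: modulation within one window is smaller than the noise. Amplitudes and frequencies can still change by order one over the record. We fix a component $k$ and put $\xi_0=\phi_k'(t_0)$.

### 2.2. Nonstationary noise

**Assumption 2.2.** We have $\sum_i|\epsilon_i|=O_p(n^C)$. On a possibly richer space there are constants $\sigma,c_0>0$ and a two-sided Brownian motion $\mathbb B$ such that
$$\max_{|j|\le n^{1/2+c_0}}\Big|\sum_{i\le i_0+j}\epsilon_i-\sum_{i\le i_0}\epsilon_i-\sigma\mathbb B(j)\Big|=O_p(n^{1/4-c_0}).$$

**Example.** Let $\epsilon_i$ have bounded second moments. Suppose that $\|\epsilon_i-\epsilon_i^0\|_2\le C|i-i_0|/n$ for $|i-i_0|\le n^{3/5}$, where $\epsilon^0$ is a centered stationary causal function of i.i.d. variables with long-run variance $\sigma^2>0$. Suppose, as in [15], that $\epsilon^0$ has $p>2$ moments and that its $L^p$ functional dependence measure at lag $j$ is $O(j^{-\chi-1})$ with $\chi>1$.

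Replacing $\epsilon$ by $\epsilon^0$ changes the sums above by $O_p(n^{2c_0})$. After decreasing $p$ towards $2$, [1, Theorem 2.4] couples the first $m$ partial sums $P_j$ of $\epsilon^0$ to $\mathbb B(\mathbb EP_j^2)$ with error $o_p(m^{1/p}\sqrt{\log m})$. Also $\mathbb EP_j^2=\sigma^2j+O(1)$. Thus Assumption 2.2 holds for small $c_0$. The noise may be nonlinear and non-Gaussian, and it may change abruptly away from $t_0$.

## 3. Algorithm

### 3.1. STFT and the window

Let $\mathsf h(t)=\beta^{-1/2}h(t/\beta)$ and $H(u)=\int h(x)e^{-2\pi\mathrm iux}dx$. The STFT of a series $X$ is
$$\mathbf V_X(t,\eta)=\frac1{\sqrt n}\sum_{i=1}^nX_i\,\mathsf h(t_i-t)e^{-2\pi\mathrm i\eta(t_i-t)} .$$

**Assumption 3.1.** The function $h$ is real, even and Schwartz, with $\int h^2=1$. Its transform $H$ is positive, and $H(u)\sim c_he^{-\kappa|u|^a}$ as $|u|\to\infty$ for some $c_h,\kappa,a>0$.

The Gaussian window has $a=2$. If $a\ge1$ then $h$ is real analytic, so a compactly supported window must have $a<1$.

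Every $a<1$ occurs for some nonnegative compactly supported window. To see this, let $H_0(u)=\exp(-(1+u^2)^{a/2})$. This is a mixture of Gaussians, so its inverse transform $h_0$ is positive. Take an even, nonnegative, compactly supported bump $\varphi$ with $|\widehat\varphi(u)|\le Ce^{-|u|^{a'}}$, where $a<a'<1$. Then $h_0\cdot(\varphi*\varphi)$ has transform $H_0*\widehat\varphi^{\,2}>0$. Since $H_0(u-x)/H_0(u)$ is at most $e^{|x|^a}$ and tends to $1$, this transform is asymptotic to a multiple of $e^{-|u|^a}$.

### 3.2. SST

We use the complex reassignment rule and the kernel of [15]:
$$O_X=\frac{\partial_t\mathbf V_X}{2\pi\mathrm i\,\mathbf V_X},\qquad
S_X(t,\xi)=\frac1{\sqrt{\pi\alpha}}\int_0^{\Xi'}\mathbf V_X(t,\eta)\,e^{-|\xi-O_X(t,\eta)|^2/\alpha}\,d\eta .$$
Here $\Xi'>\Xi$ is fixed, and the integrand is zero where $\mathbf V_X=0$. We abbreviate $S_X=S_X(t_0,\xi_0)$. The resolution and the noise-to-signal ratio, in units of the window, are
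$$b=\beta\sqrt\alpha,\qquad \delta=\frac{2\sigma}{A_k(t_0)\,\beta^{1/2}n^{1/4}} .$$

**Assumption 3.2.** We have $\beta=n^{o(1)}$, and $\beta/(\log n)^m\to\infty$ for every $m$. Also $b=O(1)$ and $b/\delta\to\infty$.

The slow growth of $\beta$ pushes the leakage between components below the noise. The condition $b=O(1)$ says that the SST is at least as sharp as the STFT, up to a constant. The choice $\alpha=10/\sqrt n$ is admissible.

### 3.3. Signal reconstruction

As in [15], the curves $\phi_j'$ are treated as known. For fixed $C_\alpha>0$, the SST reconstruction and the linear ridge reconstruction are
$$\tilde f_j(t)=\frac{2}{\mathsf h(0)\operatorname{erf}(C_\alpha)}\int_{|\xi-\phi_j'(t)|\le C_\alpha\sqrt\alpha}S_Y(t,\xi)\,d\xi,\qquad
\hat f_j(t)=\frac{2\,\mathbf V_Y(t,\phi_j'(t))}{\sqrt\beta\,H(0)} .$$
Put $\tilde f=\sum_j\operatorname{Re}\tilde f_j$ and $\hat f=\sum_j\operatorname{Re}\hat f_j$. We have inserted the factor $2/\operatorname{erf}(C_\alpha)$ so that a noise-free cosine is recovered without asymptotic bias. The kernels belonging to $S_Y$ and $\tilde f_j$ are, for $z\in\mathbb C$,
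$$G_1(z)=e^{-|z|^2},\qquad G_2(z)=\frac1{\sqrt\pi\operatorname{erf}(C_\alpha)}\int_{-C_\alpha}^{C_\alpha}e^{-|z-x|^2}dx .$$

**Remark.** We use no threshold on $|\mathbf V_X|$. This models the practical advice in [15], where the threshold is $10^{-6}$ times the sample standard deviation. Our results do not cover thresholds above the noise level, a fixed $\beta$, or windows whose Fourier transform changes sign.

## 4. Uncertainty quantification by bootstrapping

Let $\epsilon^*$ be the bootstrap noise and $\mathbb P^*$ the probability given the data. To isolate the effect of SST, we grant that the noise model has been fitted well.

**Assumption 4.1.** The series $\epsilon^*$ is generated from $Y$ and from fresh randomness independent of $(Y,\mathbb B)$. It satisfies Assumption 2.2 with the same $\sigma$, and with a Brownian motion $\mathbb B^*$ that depends only on the fresh randomness.

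Examples are an independent copy of the true noise, and Gaussian white noise with estimated standard deviation $\sigma+O_p(n^{-c})$. We do not verify the assumption for a particular autoregressive fit.

Fix $\gamma\in(0,1)$. Following [15, Section 4.2], put $X_i^*=\tilde f(t_i)+\epsilon_i^*$, and let $q^*_p$ be the $p$-quantile of $|S_{X^*}|$ under $\mathbb P^*$. The percentile interval is
$$I^*=[\,q^*_{\gamma/2},\ q^*_{1-\gamma/2}\,].$$
For the modified procedure, put $X_i^\dagger=\hat f(t_i)+\epsilon_i^*$, let $q_p^\dagger$ be the quantiles of $|S_{X^\dagger}|$, and set
$$I^\dagger=\big[\,|S_Y|+|S_{\hat f}|-q^\dagger_{1-\gamma/2},\ \ |S_Y|+|S_{\hat f}|-q^\dagger_{\gamma/2}\,\big].$$

## 5. Theoretical results

Assumptions 2.1–4.1 are in force throughout. The proofs are in the supplement.

### 5.1. Limit laws on a ridge

Define $L>0$ by $c_he^{-\kappa L^a}=\delta L/b$. Then $L\sim(\kappa^{-1}\log(b/\delta))^{1/a}\to\infty$. In units of the window, the two layers lie at distance $L$ from the ridge and have width $\ell$, where we set
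$$\ell=\frac{L^{1-a}}{\kappa a},\qquad \varsigma=\delta\sqrt L,\qquad \lambda_n=\frac{L^{3/2-a}}{\kappa a\,h(0)\,b}.$$

Let $\zeta_+(\cdot)$ and $\zeta_-(\cdot)$ be independent stationary circular complex Gaussian processes with covariance $H*H$. Write $\zeta_\pm=\zeta_\pm(0)$, and define
$$Q_G=\begin{cases}
\displaystyle\sum_\pm\int_0^\infty\big(1-G(\zeta_\pm/r)\big)\,dr,&a>1,\\[2mm]
\displaystyle\sum_\pm\int_{\mathbb R}e^{-y}\big(1-G(e^y\zeta_\pm(y/\kappa))\big)\,dy,&a=1,\\[2mm]
\displaystyle2\,\mathbb E\int_0^\infty\big(1-G(\zeta_+/r)\big)\,dr,&a<1.
\end{cases}$$
For $G=G_1$ and $G=G_2$, this is almost surely finite and strictly positive. In particular,
$$Q_{G_1}=\sqrt\pi\,(|\zeta_+|+|\zeta_-|)\ \text{ if }a>1,\qquad Q_{G_1}=\pi\ \text{ if }a<1 .$$

**Theorem 5.1.** We have
$$\frac{|S_Y|}{|S_f|}=1+\varsigma\,(Z_n-\lambda_nQ_n),\qquad (Z_n,Q_n)\Rightarrow(Z,Q_{G_1}),$$
where $Z$ is standard normal and independent of $Q_{G_1}$. The same holds for $|\tilde f_k(t_0)|/A_k(t_0)$, with $G_2$ in place of $G_1$.

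Thus $\lambda_n$ is the size of the loss relative to the Gaussian fluctuation. For constant $b$, the relative error of the ridge height has five regimes.

| Window | Order of the error | Limit, up to scale |
|---|---|---|
| $a>3/2$ | $\delta(\log n)^{1/(2a)}$ | normal |
| $a=3/2$ | $\delta(\log n)^{1/3}$ | normal minus two Rayleigh variables |
| $1<a<3/2$ | $\delta(\log n)^{2/a-1}$ | minus two Rayleigh variables |
| $a=1$ | $\delta\log n$ | a negative functional of two Gaussian processes |
| $a<1$ | $\delta(\log n)^{2/a-1}$ | a negative constant |

**Theorem 5.2.** Let $\hat\xi$ maximize $|S_Y(t_0,\xi)|$ over $|\xi-\xi_0|\le\sqrt\alpha$. Then
$$\frac{\beta\,(\hat\xi-\xi_0)}{\delta L^{3/2}}\Rightarrow N(0,1/3).$$

For comparison, $|\hat f_k(t_0)|$ has relative error $O_p(\delta)$, and the single value $O_Y(t_0,\xi_0)$ is within $O_p(\delta/\beta)$ of $\xi_0$. Without a threshold, squeezing increases both errors by unbounded factors.

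### 5.2. Coverage of the percentile interval

The critical case needs some notation. Let
$$\bar G_2(z)=\frac1\pi\int_0^\pi G_2(e^{\mathrm i\theta}z)\,d\theta,\qquad \bar c=\int_0^\infty\big(1-\bar G_2(1/r)\big)\,dr,\qquad F(x)=\frac1{h(0)}\int_x^\infty H .$$
Let $(\zeta_+,\vartheta_+)$ and $(\zeta_-,\vartheta_-)$ be circular complex Gaussian pairs with
$$\mathbb E|\zeta_\pm|^2=1,\qquad \mathbb E\,\vartheta_\pm\overline{\zeta_\pm}=\tfrac12,\qquad \mathbb E|\vartheta_\pm|^2=\int H^2F^2 .$$
Let $\zeta_\pm^*$ be standard complex Gaussian and $Z$ standard normal. Take the two pairs, $\zeta_+^*$, $\zeta_-^*$ and $Z$ independent. Put
$$\Pi_\lambda=\mathbb E\Big[\Phi\Big(-Z+\lambda\sum_\pm\big(\bar c\,|\zeta_\pm|+\sqrt\pi\,|\vartheta_\pm+\zeta_\pm^*|\big)\Big)\,\Big|\,Z,\zeta_\pm,\vartheta_\pm\Big].$$

**Theorem 5.3.**

(i) If $\lambda_n\to\lambda<\infty$, then
$$\mathbb P\big(q^*_{1-\gamma/2}<|S_f|\big)\to\mathbb P(\Pi_\lambda>1-\gamma/2),\qquad
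\mathbb P\big(q^*_{\gamma/2}>|S_f|\big)\to\mathbb P(\Pi_\lambda<\gamma/2).$$
Both limits equal $\gamma/2$ if $\lambda=0$. The first is strictly larger than $\gamma/2$ if $\lambda>0$. The limiting coverage is positive.

(ii) If $\lambda_n\to\infty$, then $\mathbb P\big(q^*_{1-\gamma/2}<|S_f|\big)\to1$.

The formula for $\Pi_\lambda$ shows that the loss is incurred twice. The term $\bar c|\zeta_\pm|$ comes from the reconstruction. The other term comes from the second SST, whose layers contain the new noise $\zeta^*_\pm$ and a remnant $\vartheta_\pm$ of the original noise.

**Corollary 5.4.** Both one-sided errors of $I^*$ tend to $\gamma/2$ if and only if
$$\alpha\beta^2(\log n)^{2-3/a}\to\infty .$$
The coverage tends to zero if and only if this quantity tends to zero. In particular, the coverage tends to zero if $a<3/2$, and also if $\alpha=10/\sqrt n$.

A better noise model cannot remove this failure, since Assumption 4.1 allows the true noise law. The statements are asymptotic, and we make no claim about coverage at a given sample size.

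### 5.3. Validity of the modified bootstrap

**Theorem 5.5.** For every $a>0$ and every admissible $\alpha$,
$$\sup_x\big|\mathbb P^*(|S_{X^\dagger}|\le x)-\mathbb P(|S_Y|\le x)\big|\to0\quad\text{in probability}.$$
Both one-sided errors of $I^\dagger$, as an interval for $|S_f|$, tend to $\gamma/2$.

The first assertion needs no recentering, because the error of the linear pilot is of smaller order than the fluctuation of the SST.

## References

1. S. Bonnerjee, S. Karmakar and W. B. Wu, Gaussian approximation for non-stationary time series with optimal rate and explicit construction, arXiv:2408.02913.
2. S. Chand, J. Nolen and H.-T. Wu, On spectral interference of the short-time Fourier transform and its nonlinear variations, arXiv:2601.10910.
3. S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, *Probab. Theory Related Fields* 143 (2009).
4. Y.-C. Chen, M.-Y. Cheng and H.-T. Wu, Non-parametric and adaptive modelling of dynamic periodicity and trend with heteroscedastic and dependent errors, *J. R. Stat. Soc. B* 76 (2014).
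5. I. Daubechies, J. Lu and H.-T. Wu, Synchrosqueezed wavelet transforms: an empirical mode decomposition-like tool, *Appl. Comput. Harmon. Anal.* 30 (2011).
6. N. Delprat et al., Asymptotic wavelet and Gabor analysis: extraction of instantaneous frequencies, *IEEE Trans. Inform. Theory* 38 (1992).
7. L. Dümbgen, On nondifferentiable functions and the bootstrap, *Probab. Theory Related Fields* 95 (1993).
8. Z. Fang and A. Santos, Inference on directionally differentiable functions, *Rev. Econ. Stud.* 86 (2019).
9. W. Härdle and J. S. Marron, Bootstrap simultaneous error bars for nonparametric regression, *Ann. Statist.* 19 (1991).
10. D. Iatsenko, P. V. E. McClintock and A. Stefanovska, Linear and synchrosqueezed time-frequency representations revisited. Part II, arXiv:1310.7274.
11. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
12. D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
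13. M. Sourisseau, H.-T. Wu and Z. Zhou, Asymptotic analysis of synchrosqueezing transform—toward statistical inference with nonlinear-type time-frequency analysis, *Ann. Statist.* 50 (2022).
14. G. Thakur, E. Brevdo, N. S. Fučkar and H.-T. Wu, The synchrosqueezing algorithm for time-varying spectral analysis: robustness properties and new paleoclimate applications, *Signal Process.* 93 (2013).
15. H.-T. Wu and Z. Zhou, Uncertainty quantification of synchrosqueezing transform under complicated nonstationary noise, arXiv:2506.00779.
16. H. Yang, Statistical analysis of synchrosqueezed transforms, *Appl. Comput. Harmon. Anal.* 45 (2018).

## Supplement: Proofs

We first analyze one complex tone in white noise, and then reduce the model of Section 2 to that case.

### SI.1. Preliminaries

Put
$$B=\beta^{1/10},\qquad H_*=\delta L/b,\qquad \mu=H_*\ell=h(0)\lambda_n\varsigma .$$
We have $\ell=o(L)$ and $\delta\ell=O(\mu/L)$. The quantities $H_*$, $\mu$ and $\varsigma$ are $O(L^{-\infty})$, and $\int_{|u|>B}H=O(n^{-\infty})$. Since $L\le(\log n)^C$,
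$$(\delta/b)\,\beta^{-c}=O(\mu L^{-\infty})\quad\text{for every }c>0. \tag{1}$$

Let $r=H/H_*$ and $q=\min(r,1/r)$. Let $\mathcal A=\{u:\big||u|-L\big|\le L/10\}$, and write its points as $u=\pm(L+\ell y)$. By Assumption 3.1, $r\to e^{-y}$ locally uniformly in $y$, and
$$q\le Ce^{-c|y|}\ \text{ on }\mathcal A,\qquad q\le Ce^{-c(L^a+|u|^a)}\ \text{ off }\mathcal A. \tag{2}$$
Hence $\int q^p\le C_p\ell$ for $p>0$. Also $1/r\le Cq$ for $|u|\le L$, and $r\le Cq$ for $|u|\ge L$.

A *kernel* is a smooth function $G:\mathbb C\to\mathbb R$ with $|G(z)|+|\nabla G(z)|\le Ce^{-c|z|^2}$. It is *peaked* if it is even, $G(0)=1$, and $0\le G<1$ elsewhere. The kernels $G_1$, $G_2$ and $\bar G_2$ are peaked.

Set $\Psi_G(v,w)=vG(w/(bv))$, with $\Psi_G(0,w)=0$. Differentiation gives
$$|\Psi_G(v,w)-\Psi_G(v',w')|\le C\big(|v-v'|+|w-w'|/b\big). \tag{3}$$

For a function $X$, let
$$V_X(s,u)=\int X(s+x)h(x)e^{-2\pi\mathrm iux}dx .$$
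Let $\check V_X$ be the same transform with window $-h'/(2\pi\mathrm i)$. The reassignment rule is then $u+\check V_X/V_X$. For a standard complex white noise $\mathsf W$, define
$$(v,\check v)(s,u)=\int(1,\,x-u)\,H(u-x)\,e^{2\pi\mathrm ixs}\,\mathsf W(dx). \tag{4}$$
We omit $s$ when $s=0$.

The correlation between functions of two jointly Gaussian vectors is at most the largest canonical correlation of the vectors [11, Chapter 10]. The vector $(v,\check v)(u)$ has a fixed nonsingular covariance, and its cross-covariances decay rapidly. Therefore, if $F_u$ is a function of $(v,\check v)(u)$,
$$\operatorname{Var}\int F_u\,du\le C\int\|F_u\|_2^2\,du. \tag{5}$$

**Lemma SI.1.** Let $g,\check g$ be centered, jointly Gaussian complex variables with $\|g\|_2=1$ and $\|\check g\|_2\le C$. Let $(R,\check R)$ be independent of them. For $d\ge0$, put $N=R+dg$ and $\check N=\check R+d\check g$. Then, for $|x|\ge1$,
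$$\big\|N\,\mathbf 1\{|N|\le2|\check N|/|x|\}\big\|_2\le4\|\check R\|_2/|x|+Cd\,|x|^{-9/8}.$$

*Proof.* The case $d=0$ is immediate. Otherwise, the modulus of the variable is at most $4|\check R|/|x|+4d|\check g|\mathbf 1_E/|x|$, where $E=\{|N|\le4d|\check g|/|x|\}$. The real or the imaginary part of $g$ has variance at least $1/2$, so
$$\mathbb P(E)\le\mathbb P(|\check g|>|x|^{1/2})+\mathbb P(|R/d+g|\le4|x|^{-1/2})\le C|x|^{-1/2}.$$
Finally, $\|\check g\mathbf 1_E\|_2\le\|\check g\|_4\,\mathbb P(E)^{1/4}$. ∎

### SI.2. One tone in white noise

A perturbation $N(u)$ always comes with a companion $\check N(u)$. Define
$$G_u=G\Big(\frac{uN+\check N}{b(H+N)}\Big),\qquad T_G(N)=\int_{-B}^B(H+N)G_u\,du,\qquad D_G(N)=\int_{-B}^BH(1-G_u)\,du .$$
Since $\int H=h(0)$,
$$T_G(N)=h(0)+\int_{|u|\le L}N-D_G(N)-\int_{|u|\le L}N(1-G_u)+\int_{L<|u|\le B}NG_u+O(n^{-\infty}). \tag{6}$$
Write $[R]^2=\int(\|R\|_2^2+\|\check R\|_2^2)$, where the integral is over the domain of $R$.

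**Lemma SI.2.** Let $G$ be a kernel and $N=R+\delta v$, with $(R,\check R)$ independent of $\mathsf W$. Then
$$\Big\|\int_{L<|u|\le B}|NG_u|\,du\Big\|_2\le C\big(\delta\ell+\delta L^{-1/8}+[R]L^{-1/2}\big).$$

*Proof.* Suppose $|N|>2|\check N|/|u|$, so that $|uN+\check N|\ge|uN|/2$.

- If $|N|\le H$, the argument of $G$ has modulus at least $|uN|/(4bH)$. Hence $|NG_u|\le CbH/|u|\le C\delta r$.
- If $|N|>H$, the argument has modulus at least $|u|/(4b)$.

In all cases, therefore,
$$|NG_u|\le C|N|\mathbf 1\{|N|\le2|\check N|/|u|\}+C\delta r+C|N|e^{-cu^2}.$$
Integrate, using Lemma SI.1, (2) and the Cauchy–Schwarz inequality. ∎

For $M\ge1$, put
$$J_G^M(N)=\sum_\pm\int_{-M}^Me^{-y}\Big(1-G\big(e^yN(\pm(L+\ell y))/\delta\big)\Big)dy .$$
We write $X_n\approx X_n^M$ if $\lim_{M\to\infty}\limsup_n\mathbb E|X_n-X_n^M|=0$.

**Lemma SI.3.** Let $G$ be peaked and put $U=(|N|+|\check N|)/\delta$. Suppose that $\|U(u)\|_2\le C$ on $\mathcal A$, and $\|U(u)\|_2\le CL$ for $|u|\le L$. Then
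$$\mathbb E\int_{|u|\le L}|N|(1-G_u)\,du\le C\delta\ell,\qquad D_G(N)/\mu\approx J_G^M(N).$$

*Proof.* Let $|u|\le2L$. If $U\le r$, then $|N|\le bH/L\le H/2$ for large $n$, and the argument of $G$ has modulus at most $4U/r$. Since $1-G(z)\le C|z|^2$, we always have $1-G_u\le C\min(1,U^2/r^2)$. Consequently
$$H(1-G_u)\le CH_*\min(r,U^2/r),\qquad |N|(1-G_u)\le C\delta\,U^2/r. \tag{7}$$
The second inequality and (2) give the first claim.

Use the first inequality for $|u|\le L$ and the bound $H(1-G_u)\le H_*r$ for $|u|>L$. By (2), the part of $D_G(N)/\mu$ from $\big||u|-L\big|>M\ell$ has mean at most $Ce^{-cM}+o(1)$. For $|y|\le M$, the argument of $G$ is
$$\frac{(u/L)N/\delta+\check N/(\delta L)}{r+bN/(\delta L)}=\pm e^yN/\delta+o_p(1).$$
Evenness of $G$ and bounded convergence finish the proof. ∎

**Lemma SI.4.** Let $G$ be peaked. Put $\Lambda(s)=\int_{|u|\le L}v(s,u)\,du$ and $D(s)=D_G(\delta v(s,\cdot))$. Then
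$$T_G(\delta v(s,\cdot))=h(0)+\delta\Lambda(s)-D(s)+\mathcal E(s), \tag{8}$$
where the three processes are stationary and
$$\|\delta\Lambda\|_2\le C\varsigma,\qquad \|D\|_2\le C\mu,\qquad \|\mathcal E\|_2\le C\delta(\ell+L^{-1/8}).$$
Moreover,
$$\Big(\frac{\operatorname{Re}\Lambda(0)}{h(0)\sqrt L},\ \frac{D(0)}\mu\Big)\Rightarrow(Z,Q_G),$$
with independent components.

*Proof.* Now $U$ has bounded moments of all orders. The bounds on $D$ and $\mathcal E$ follow from (6), (7) and Lemma SI.2. We have $\Lambda(0)=h(0)\int\mathsf p\,d\mathsf W$, where
$$\mathsf p(x)=\frac1{h(0)}\int_{-L}^LH(u-x)\,du\in[0,1],\qquad \int\mathsf p^2\sim2L .$$
Thus $\operatorname{Var}\operatorname{Re}\Lambda(0)\sim h(0)^2L$.

The covariances between $\Lambda(0)/\sqrt L$, $v(L+\cdot)$ and $v(-L-\cdot)$ tend to zero locally uniformly. It remains to identify the limit of $J^M_G(\delta v)$.

- If $a>1$, then $\ell\to0$ and $v(\pm(L+\ell y))=v(\pm L)+o_p(1)$.
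- If $a=1$, then $\ell=1/\kappa$.
- If $a<1$, then $\ell\to\infty$, and $\operatorname{Var}J_G^M(\delta v)=O(1/\ell)$ by (5).

In each case, apply Lemma SI.3 and let $M\to\infty$. ∎

The next lemma locates the spectrum of the loss. For a stationary process $X$, let
$$\mathsf PX=\frac1{h(0)}\int_{|u|\le L}V_X(u)\,du .$$
This is the output at time $0$ of the filter with transfer function $\mathsf p$, so $\|\mathsf PX\|_2\le\|X(0)\|_2$.

**Lemma SI.5.** Let $G=G_2$ and $w(x)=\|V_D(x)\|_2^2+\|\check V_D(x)\|_2^2$. Then
$$\sup_{\mathcal A}w+\int_{\mathcal A}w\le C\mu^2L^{-3/2},\qquad \mathsf PD/\mu\approx J^M_{\bar G_2}(\delta v).$$
In particular, $\mathsf PD/\mu\Rightarrow Q_{\bar G_2}$, which is almost surely positive.

*Proof.* Write $D=\int d_u\,du$ with $d_u(s)=H(u)(1-G_u(s))$. By (7), $\|d_u\|_2\le CH_*q(u)$. The part from $u\notin\mathcal A$ is therefore $O(\mu L^{-\infty})$ in $L^2$, and we discard it.

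Fix $u\in\mathcal A$ and let $\tau=1/(2|u|)$. By (4), for $0\le s\le\tau$,
$$\|v(s,u)-e^{2\pi\mathrm ius}v(0,u)\|_2\le C/L. \tag{9}$$
In particular, $v(\tau,u)$ is within $C/L$ of $-v(0,u)$. By (3), $HG_u$ differs from $\Psi_G(H,\delta uv)$ by $O(\delta/b)$ in $L^2$. The latter function is even in $v$. Applying (3) once more,
$$\|d_u(\tau)-d_u(0)\|_2\le CH_*\min(L^{-1},q)\le CH_*L^{-3/4}q^{1/4}.$$

Let $\nu_u$ be the spectral measure of $d_u$, including the atom due to its mean. The square of the left side above is $4\int\sin^2(\pi\omega\tau)\,\nu_u(d\omega)$. Hence, whenever $|m(\omega)|\le C|\sin(\pi\omega\tau)|+C/L$,
$$\|m\|_{L^2(\nu_u)}\le CH_*L^{-3/4}q(u)^{1/4}. \tag{10}$$

Note that $|\sin(\pi\omega\tau)|\ge1/2$ for $0.8L\le|\omega|\le1.2L$. For $x\in\mathcal A$, the function $m_x(\omega)=(1+|x-\omega|)H(x-\omega)$ is bounded, and it is $O(L^{-\infty})$ outside this range of $\omega$. The same is true of $(\int_{\mathcal A}m_x^2\,dx)^{1/2}$. So (10) applies to both. Integrating over $u$ by Minkowski's inequality proves the first claim.

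Averaging over $[0,\tau]$ has transfer function $m_\tau(\omega)=e^{\pi\mathrm i\omega\tau}\sin(\pi\omega\tau)/(\pi\omega\tau)$.

- For $|\omega|\le0.8L$, we have $|1-m_\tau|\le C|\sin(\pi\omega\tau)|$ and $\mathsf p=1+O(L^{-\infty})$.
- For $|\omega|\ge1.2L$, we have $|m_\tau|\le C|\sin(\pi\omega\tau)|$ and $\mathsf p=O(L^{-\infty})$.

Thus (10) applies to $\mathsf p-m_\tau$, and
$$\Big\|\mathsf PD-\int_{\mathcal A}\frac1\tau\int_0^\tau d_u(s)\,ds\,du\Big\|_2\le C\mu L^{-3/4}.$$
Now argue as in Lemma SI.3. By (9), averaging over $s$ replaces $G_2$ by $\bar G_2$. The limit in distribution follows as in Lemma SI.4. ∎

### SI.3. Reduction to one tone

Put $\mathsf a_j=\frac12A_j(t_0)e^{2\pi\mathrm i\phi_j(t_0)}$ and $S_0=\mathsf a_k\mathsf h(0)/\sqrt{\pi\alpha}$. Let $\mathcal D$ be the $\sigma$-field generated by $Y$, $\mathbb B$ and auxiliary variables independent of the bootstrap draw. Write $\doteq$ for equality up to $O_p(\mu L^{-\infty})$.

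**Lemma SI.6.** There are fields $v$ and $v^*$ of the form (4), the first $\mathcal D$-measurable and the second independent of $\mathcal D$, with the following properties.

(a) We have
$$\frac{S_f}{S_0}\doteq1,\qquad \frac{S_Y}{S_0}\doteq\frac{T_{G_1}(\delta v)}{h(0)},\qquad \frac{\tilde f_k(t_0)}{2\mathsf a_k}\doteq\frac{T_{G_2}(\delta v)}{h(0)}.$$
The middle relation remains true if $G_1$ is replaced by any kernel on both sides.

(b) We have $S_{X^*}/S_0\doteq T_{G_1}(R+\delta v^*)/h(0)$, where $R$ is $\mathcal D$-measurable, $[R]\le C(\varsigma+\mu)$, and
$$\sup_{|u|\le B}\big(\|R-V_\Gamma\|_2+\|\check R-\check V_\Gamma\|_2\big)=O(\mu L^{-\infty}).$$
Here $\Gamma=(\delta\Lambda-D+\mathcal E)/h(0)$ is taken from (8) with $G=G_2$.

(c) We have $S_{X^\dagger}/S_0\doteq T_{G_1}(R^\dagger+\delta v^*)/h(0)$ and $S_{\hat f}/S_0\doteq T_{G_1}(R^\dagger)/h(0)$, where
$$\|R^\dagger(u)\|_2+\|\check R^\dagger(u)\|_2\le C\delta e^{-c|u|^a}.$$

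*Proof.* Use the coordinates $t=t_0+\beta s$ and $\omega=\beta\eta\in I=[0,\beta\Xi']$. Put $\omega_j=\beta\phi_j'(t_0)$ and $\mathcal V_X=\beta^{-1/2}\mathbf V_X$, with companion $\check{\mathcal V}_X$. Consider
$$\mathcal T_{G,j}=\int_I\Psi_G\big(\mathcal V_X,\ (\omega-\omega_j)\mathcal V_X+\check{\mathcal V}_X\big)\,d\omega .$$
At $s=0$ we have $S_X/S_0=\mathcal T_{G_1,k}/(\mathsf a_kh(0))$. For $X=Y$ we have $\tilde f_j=2\mathcal T_{G_2,j}/h(0)$, once $\omega_j$ is replaced by $\beta\phi_j'(t)$.

*Step 1: freezing the model.* Let
$$f^0(s)=\sum_j2\operatorname{Re}(\mathsf a_je^{2\pi\mathrm i\omega_js}),\qquad \delta_0=\sigma(\beta\sqrt n)^{-1/2}=|\mathsf a_k|\,\delta,$$
and let $W(s)=(\beta\sqrt n)^{-1/2}\mathbb B(\beta\sqrt n\,s)$. Take a common small $c_0$ in the assumptions. Uniformly over $|s|\le n^{c_0/4}$ and $\omega\in I$,
$$\mathcal V_Y=V_{f^0+\delta_0\dot W}+O_p(\delta n^{-c}), \tag{11}$$
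and likewise for the companion.

Indeed, samples at local times beyond $2n^{c_0/4}$ contribute $O_p(n^{-\infty})$. On the remaining range, $|f(t_0+\beta s)-f^0(s)|\le C\varepsilon\beta^2(1+s^2)$, and the Riemann sums have error $O(n^{-1/2+o(1)})$. For the noise, summation by parts and Assumption 2.2 give an error $O_p(n^{-1/4-c_0+o(1)})$. Since $\delta=n^{-1/4+o(1)}$, this proves (11). The same argument applies to $\epsilon^*$.

By (3), these replacements change $\mathcal T_{G,j}$ by $O_p(\delta n^{-c}/b)$. Replacing $\beta\phi_j'(t)$ by $\omega_j$ has the same effect, because they differ by $O(\varepsilon\beta^2|s|)$.

*Step 2: distant frequencies.* Suppose $\mathcal V=V_{f^0+d\dot W}(s,\cdot)+R$, where $0\le d\le\delta_0$ and $(R,\check R)$ is independent of $W$. We claim that the part of $\mathcal T_{G,j}$ from $|\omega-\omega_j|>B$ has $L^2$ norm at most
$$C(\delta+[R])\,\beta^{-c}. \tag{12}$$
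For real $x$ with $|x|\ge1$ and complex $z,w$, the decay of $G$ gives
$$|\Psi_G(z,w)|\le C|z|\,\mathbf 1\{|z|\le2|w-xz|/|x|\}+C|z|e^{-cx^2}.$$
We use this with $|x|\ge B$, so the last term is negligible.

If $|\omega-\omega_l|\le B$ for some $l\ne j$, take $x=\omega_l-\omega_j$, so that $|x|\ge\beta\Xi_s$. Then $w-xz=(\omega-\omega_l)\mathcal V+\check{\mathcal V}$. The $l$-th tone cancels in this expression, and the other tones contribute $O(n^{-\infty})$. These frequencies therefore contribute at most $CB^2(\delta+[R])/\beta$.

Elsewhere take $x=\omega-\omega_j$. Then $w-xz=\check{\mathcal V}$, whose signal part is $O(n^{-\infty})$. Lemma SI.1 bounds the contribution by $C([R]B^{-1/2}+\delta B^{-1/8})$. This proves (12).

*Step 3: nearby frequencies.* On positive frequencies, the spectral measure of $\dot W$ is a standard complex white noise. Extend it independently to negative frequencies. For $|\omega-\omega_j|\le B$, this changes the STFT by $O(n^{-\infty})$ in $L^2$.

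Put $u=\omega-\omega_j$ and divide by $\mathsf a_je^{2\pi\mathrm i\omega_js}$. Up to errors of the same order, the STFT of the frozen model becomes $H(u)+\delta_jv_j(s,u)$, with companion $-uH(u)+\delta_j\check v_j(s,u)$. Here $\delta_j=\delta_0/|\mathsf a_j|$, and $v_j$ has the form (4). Take $v=v_k$, and construct $v^*$ from $\mathbb B^*$ in the same way. Steps 1 and 2 and (1) now prove (a).

*Step 4: the pilots.* The preceding steps also give, for $|s|\le n^{c_0/4}$,
$$\tilde f_j(t_0+\beta s)=2\mathsf a_je^{2\pi\mathrm i\omega_js}(1+\Gamma_j(s))+\rho_j(s),\qquad \Gamma_j=\frac{T_{G_2}(\delta_jv_j)}{h(0)}-1 .$$
Modify $\tilde f$ on a $\mathcal D$-measurable event of vanishing probability. We may then assume that $\|\rho_j(s)\|_2\le C(\delta/b)\beta^{-c}$ on this range, and that $|\tilde f|\le n^C$ outside it. The outside range contributes $O(n^{-\infty})$ to the STFT at $s=0$.

Let $R_0=\mathcal V_{\tilde f}-V_{f^0}$ at $s=0$. Since $\delta_j\asymp\delta$, Lemma SI.4 gives $\|\Gamma_j\|_2\le C(\varsigma+\mu)$. Parseval's identity for Fourier series then gives
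$$[R_0]\le C(\varsigma+\mu)\le(\delta/b)(\log n)^C .$$
By (12) and (1), the distant frequencies are negligible for $X^*$. So we may take $R(u)=R_0(\omega_k+u)/\mathsf a_k$.

It remains to compare $R$ with $V_\Gamma$, where $\Gamma=\Gamma_k$. By (3), $\Gamma_j$ is locally absolutely continuous, with $\|\Gamma_j'\|_2\le C\delta B^3/b$. Hence its Riemann sums can be replaced by integrals with error $O(\delta n^{-c}/b)$. The terms with $j\ne k$, and all the conjugate terms, have carrier frequencies at distance at least $c\beta$ from $\omega_k+u$. One integration by parts bounds their random parts by $C\delta B^3/(b\beta)$ in $L^2$. With (1), this proves (b).

For $\hat f$, the same argument applies with $\Gamma_j(s)=\delta_jv_j(s,0)/H(0)$. Now $\|\Gamma_j\|_2+\|\Gamma_j'\|_2\le C\delta$ and $\|\rho_j\|_2\le C\delta n^{-c}$. Thus $R-V_{\Gamma_k}$ and its companion are $O(\delta/\beta)$ in $L^2$. By (3), they can be dropped at a cost $O_p(B^2\delta/(b\beta))$. What remains is
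$$R^\dagger(u)=\frac{\delta}{H(0)}\int H(u-x)H(x)\,\mathsf W(dx),$$
which satisfies the bound in (c), as does its companion. ∎

By (a), we may replace $S_f$ by $S_0$ in the remaining proofs.

### SI.4. Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* In (8), we have $\mathcal E=o_p(\varsigma+\mu)$ and $\varsigma+\mu\to0$. Therefore
$$|T_G(\delta v)|=h(0)+\delta\operatorname{Re}\Lambda(0)-D(0)+o_p(\varsigma+\mu).$$
Divide by $h(0)$ and recall that $\mu=h(0)\lambda_n\varsigma$. Lemmas SI.4 and SI.6(a) give the result, after the remainder is absorbed into $Z_n$ and $Q_n$. ∎

*Proof of Theorem 5.2.* Let $\Sigma(\theta)=S_Y(t_0,\xi_0+\theta\sqrt\alpha)/S_0$. Its $j$-th derivative corresponds to the kernel $\partial_\theta^jG_1(z-\theta)$.

For any kernel $G$, apply (3) on $|u|\le L$ and Lemma SI.2 outside. This gives
$$T_G(\delta v)-G(0)h(0)=O_p(LH_*+\mu+\delta)=o_p(1).$$
By (11), $\sup|\Sigma'''|\le C\int_I|\mathcal V_Y|=O_p(1)$. Thus $\Sigma\to e^{-\theta^2}$ in $C^2[-1,1]$, in probability. The maximizer $\hat\theta$ of $|\Sigma|$ tends to zero, and the first-order condition gives
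$$\hat\theta=\big(\tfrac12+o_p(1)\big)\operatorname{Re}\big(\overline{\Sigma(0)}\,\Sigma'(0)\big).$$

The kernel for $\Sigma'(0)$ is $G(z)=2\operatorname{Re}z\,e^{-|z|^2}$. On $|u|\le2L$, replace the integrand of $T_G(\delta v)$ by $\Psi_G(H,\delta uv)$. By (3), this costs $O_p(\delta L/b)=O_p(H_*)$. By Lemma SI.2 and (2), the range $|u|>2L$ also contributes $O_p(H_*)$.

The difference
$$F_u=\Psi_G(H,\delta uv)-\frac{2\delta}{b}\,u\operatorname{Re}v\;\mathbf 1\{|u|\le L\}$$
is odd in $v$, so it has mean zero. It satisfies $\|F_u\|_2\le CH_*q$. By (5), its integral is $O_p(H_*\sqrt\ell)$. Since $\ell=o(L)$,
$$h(0)\Sigma'(0)=\frac{2\delta}b\operatorname{Re}\int_{-L}^Lu\,v(u)\,du+o_p(\delta L^{3/2}/b).$$
The real part of the integral is Gaussian, with variance asymptotic to $h(0)^2L^3/3$. Finally, $\hat\xi-\xi_0=b\hat\theta/\beta$. ∎

### SI.5. Proofs of Theorem 5.3 and Corollary 5.4

Let $N=R+\delta v^*$ be as in Lemma SI.6(b). Put $T^*=T_{G_1}(N)$ and $\Lambda^*=\int_{|u|\le L}v^*$. Lemma SI.2 gives
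$$\int_{L<|u|\le B}|N|G_u=o_p(\varsigma+\mu). \tag{13}$$
We have $\|\mathsf P\Lambda-\Lambda(0)\|_2^2=h(0)^2\int\mathsf p^2(1-\mathsf p)^2=O(1)$, and $\|\mathsf P\mathcal E\|_2\le\|\mathcal E\|_2$. Hence
$$\int_{|u|\le L}N=\delta\Lambda(0)+\delta\Lambda^*-\mathsf PD+o_p(\varsigma+\mu). \tag{14}$$
Also, uniformly in $u$ and likewise for the companions,
$$\|V_\Lambda\|_2\le C,\qquad \|V_D\|_2\le C\mu,\qquad \|V_{\mathcal E}\|_2\le C\delta(\ell+L^{-1/8}). \tag{15}$$

*Proof of (i).* Here $\mu=O(\delta\sqrt L)$. Since $b=O(1)$, we must have $a\ge3/2$, so $\ell\to0$.

On $\mathcal A$, Lemma SI.5 shows that $V_D$ and $\check V_D$ are $O(\delta L^{-1/4})$ in $L^2$. Together with (15), this verifies the hypotheses of Lemma SI.3. It also shows that, for fixed $y$,
$$N(\pm(L+\ell y))/\delta=v^*(\pm L)+\vartheta_{n,\pm}+o_p(1),\qquad \vartheta_{n,\pm}=\int H(\pm L-x)\,\mathsf p(x)\,\mathsf W(dx).$$

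Put $Z_n=\operatorname{Re}\Lambda(0)/(h(0)\sqrt L)$, and define $Z_n^*$ from $\Lambda^*$ in the same way. Combining (6), (13), (14) and Lemmas SI.3 and SI.5 gives
$$\frac1\varsigma\Big(\frac{|S_{X^*}|}{|S_f|}-1\Big)=Z_n+Z_n^*-\lambda\sum_\pm\Big(\bar c\,|v(\pm L)|+\sqrt\pi\,|\vartheta_{n,\pm}+v^*(\pm L)|\Big)+o_p(1). \tag{16}$$

We have $\mathsf p(\pm(L+x))\to F(x)$. Also $\int H^2F=1/2$, because $F(x)+F(-x)=1$. So the Gaussian variables in (16) converge jointly to those of Section 5.2, together with an independent standard normal $Z^*$. On the right side of (16), the starred variables are independent of $\mathcal D$, and the other Gaussian variables are $\mathcal D$-measurable.

By Markov's inequality, the remainder in (16) is also negligible conditionally on $\mathcal D$. Because of the summand $Z^*$, the limiting conditional distribution functions are uniformly Lipschitz. Thus $\mathbb P^*(|S_{X^*}|\le|S_f|)$ and $\mathbb P^*(|S_{X^*}|<|S_f|)$ both converge in distribution to $\Pi_\lambda$.

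Given the other variables, $\Pi_\lambda$ is a continuous, strictly decreasing function of $Z$ with range $(0,1)$. Its law therefore has no atoms and charges every subinterval of $(0,1)$. This gives the two limits and the positivity of the coverage. Finally, $\Pi_0=\Phi(-Z)$ is uniform, and $\Pi_\lambda>\Phi(-Z)$ almost surely if $\lambda>0$.

*Proof of (ii).* Here $\varsigma=o(\mu)$. Lemma SI.3 need not apply, so we use a one-sided bound. Since $0\le G_u\le1$,
$$\operatorname{Re}\big((H+N)G_u\big)\le H+\operatorname{Re}N+(|N|-H)_+\le H+\operatorname{Re}N+|N|^2/H. \tag{17}$$
We claim that $\mathbb E\int_{|u|\le L}|N|^2/H=o(\mu)$. There are three contributions.

- On $|u|\le0.9L$, (15) gives $\|N\|_2\le C\mu$. By (2), the contribution is at most $C\mu\ell\int_{|u|\le0.9L}r^{-1}=o(\mu)$.
- On $0.9L\le|u|\le L$, we have $H\ge cH_*$. By Lemma SI.5, the term $V_D$ contributes at most $C\mu^2L^{-3/2}/H_*=C\mu\ell L^{-3/2}=o(\mu)$.
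- On the same range, the rest of $N$ has $L^2$ norm at most $C\delta(1+\ell)+O(\mu L^{-\infty})=o(H_*)$. It contributes $o(H_*)\int_{|u|\le L}r^{-1}=o(\mu)$.

Integrate (17) over $|u|\le L$. Outside this range, use $HG_u\le H$ and (13). With (14), we obtain
$$\operatorname{Re}T^*\le h(0)-\operatorname{Re}\mathsf PD+o_p(\mu).$$
Both $|\operatorname{Im}T^*|$ and the negative part of $\operatorname{Re}T^*$ are at most $\int|N|G_u=O_p(L\mu)$. Since $(L\mu)^2=o(\mu)$, it follows that
$$|T^*|\le h(0)-\operatorname{Re}\mathsf PD+o_p(\mu).$$

By Lemma SI.5, $\operatorname{Re}\mathsf PD/\mu$ has a strictly positive limit in distribution. Hence $\mathbb P(|S_{X^*}|<|S_f|)\to1$. The corresponding conditional probability tends to one in probability, which proves (ii). ∎

*Proof of Corollary 5.4.* We have $\lambda_n^{-2}\asymp b^2(\log(b/\delta))^{2-3/a}$. When $b\ge n^{-1/8}$, this is comparable to $\alpha\beta^2(\log n)^{2-3/a}$. Along any subsequence with $b<n^{-1/8}$, both quantities tend to zero. Apply Theorem 5.3 along subsequences on which $\lambda_n$ converges in $[0,\infty]$. ∎

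### SI.6. Proof of Theorem 5.5

Here $G=G_1$. Put $\varsigma'=\varsigma+\mu/\sqrt{1+\ell}$.

*Step 1: the pilot error is negligible.* Let $N=\delta v^*$ or $N=0$, and compare $T_G(R^\dagger+N)$ with $T_G(N)$.

On $|u|\ge L/2$, (3) and Lemma SI.6(c) bound the difference by $O_p(\mu L^{-\infty})$. On $|u|<L/2$, (7) and (2) allow us to replace $G_u$ by $1$ in both integrals, at the same cost. What remains is $\int_{|u|<L/2}R^\dagger=O_p(\delta)$. Since $\delta=o(\varsigma)$,
$$\frac{S_{X^\dagger}}{S_0}=\frac{T_G(\delta v^*)}{h(0)}+o_p(\varsigma'),\qquad
\frac{S_Y}{S_0}=\frac{T_G(\delta v)}{h(0)}+o_p(\varsigma'),\qquad
\frac{S_{\hat f}}{S_0}=1+o_p(\varsigma').$$

The variable $T_G(\delta v^*)$ is independent of $\mathcal D$ and has the law of $T_G(\delta v)$. Also, $I^\dagger$ contains $|S_f|$ exactly when $|S_Y|+|S_{\hat f}|-|S_f|$ lies between the two bootstrap quantiles. Both assertions therefore follow from this property: after deterministic centering, $|T_G(\delta v)|/\varsigma'$ is tight, and all its subsequential limits have no atoms. Put $\psi_y(z)=e^{-y}(1-G(e^yz))$.

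*Step 2: the case $a\ge1$.* By Theorem 5.1, the limits are nontrivial linear combinations of the independent variables $Z$ and $Q_G$. It suffices to show that $Q_G$ has no atoms, which is clear for $a>1$.

For $a=1$, we use the Bouleau–Hirsch criterion [12, Theorem 2.1.3]: a variable in $\mathbb D^{1,2}$ whose Malliavin derivative is almost surely nonzero has a density. Since $\|\nabla\psi_y(\zeta_+)\|_2\le Ce^{-|y|}$, the variable $\int\psi_y(\zeta_+(y/\kappa))\,dy$ belongs to $\mathbb D^{1,2}$. Its derivative is a constant multiple of $H*\varphi$, where $\varphi(u)=\nabla\psi_{\kappa u}(\zeta_+(u))$. Almost surely, $\varphi$ is continuous, integrable and not identically zero. Because $h$ is real analytic, $h\widehat\varphi\not\equiv0$, and so $H*\varphi\ne0$.

*Step 3: the case $a<1$.* Now $\varsigma'\asymp H_*\sqrt\ell$, and (8) gives
$$|T_G(\delta v)|=h(0)-D(0)+o_p(\varsigma').$$
Let $F_M=\ell J_G^M(\delta v)$. By (5), (7) and the convergence in the proof of Lemma SI.3,
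$$\lim_{M\to\infty}\limsup_n\ \ell^{-1}\operatorname{Var}\big(D(0)/H_*-F_M\big)=0,\qquad \operatorname{Var}F_M\le C\ell. \tag{18}$$

For a lower bound on the variance, let $X=\int_{|u-L|\le\ell}|v(u)|^2du$. Then $\operatorname{Var}X\le C\ell$, and
$$\operatorname{Cov}\big(\psi_y(v(u)),|v(u')|^2\big)=(H*H)(u-u')^2\,\operatorname{Cov}\big(\psi_y(\zeta_+),|\zeta_+|^2\big).$$
The last covariance is positive and continuous in $y$, because $\psi_y(z)$ increases strictly with $|z|$. Hence $\operatorname{Cov}(F_M,X)\ge c\ell$. It follows that $\operatorname{Var}F_M\ge c\ell$, uniformly in $M\ge1$.

We now use the second-order Poincaré inequality [3, Theorem 2.2]. Let $F$ be a $C^2$ function of a standard Gaussian vector, with gradient bounded by $\kappa_1$ and Hessian bounded by $\kappa_2$ in operator norm. Then the total variation distance from $F$ to the normal law with the same mean and variance is at most $2\sqrt5\,\kappa_1\kappa_2/\operatorname{Var}F$. The bound is free of dimension, so it passes to $F_M$ by finite-dimensional approximation of $\mathsf W$.

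Convolution with $H$ is bounded on $L^2(\mathbb R)$, and $\psi_y$ has bounded first and second derivatives for $|y|\le M$. Thus $\kappa_1\le C_M\sqrt\ell$ and $\kappa_2\le C_M$, and the distance is $O(\ell^{-1/2})$ for each fixed $M$.

By (18), $D(0)$ is asymptotically normal after centering and scaling, with standard deviation of order $H_*\sqrt\ell$. This proves the property required in Step 1. ∎
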